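# How Much Power Can Optimal Transport Projections Add to a Test of Group Fairness?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal transport test of group fairness uses each individual's distance to the decision boundary as well as the predicted labels. For one criterion and two groups, we determine what this information is worth, measured by the number of extra observations that the best test based on labels alone would need. After a second-order calibration, the projection test is worth an explicit multiple of $\sqrt N$ observations, so it is more powerful than Fisher's exact test. We then find the largest gain available from any transport cost and any threshold computed from the label counts and the distances. It is still of order $\sqrt N$, and for groups of equal size it is exactly three times as large. Finally, we find the largest gain available to any test. For $\beta$-Hölder margin densities it has order $N^{1-1/(2\beta)}$, and we obtain the sharp constant.

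## 1. Introduction

The simplest audit of a classifier counts the favorable decisions in two groups and compares the proportions. Si, Murthy, Blanchet and Nguyen (2021) proposed a geometric alternative. Their statistic is the least cost of transporting the sample to a distribution under which the classifier is fair. For a single fairness criterion, however, it is asymptotically a multiple of the squared difference of proportions. First-order theory therefore cannot tell whether the geometry helps, whether a better cost would help more, or how much any test could extract from it. This paper answers these three questions.

One might expect no benefit. The randomized Fisher test is uniformly most powerful unbiased for the $2\times2$ table (Tocher, 1950). Moreover, in regular problems the powers of first-order efficient one-sided tests agree up to $o(N^{-1/2})$ (Pfanzagl, 1979; Bickel, Chibisov and van Zwet, 1981). We show that the projection test does better, because it implicitly smooths the classifier near the decision boundary.

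The closest work is Lin, Blanchet, Glynn and Nguyen (2024), who obtain Edgeworth expansions, power comparisons and Bartlett-type corrections for projections with smooth moment functions. They note that the discontinuous fairness statistic needs a different analysis. Si et al. (2021, Section 2.2) cite evidence that group-dependent costs can increase power, but give no bound on the increase.

It is classical that smoothing an indicator reduces variance (Azzalini, 1981; Reiss, 1981), and Golubev and Levit (1996) give a second-order minimax theory for the estimation problem. Chen and Hall (1993) and Maesono, Moriyama and Lu (2016) study the accuracy of smoothed tests. Kaplan and Sun (2017) show that smoothing raises the size-adjusted power of a chi-squared test. Their criterion is not a worst case over a smoothness class, and their rates differ from ours. Korolev and Bening (2010) find a power loss of order $N^{-1/2}$ for the sign test in the Laplace location model. We know of no earlier sharp bound on power over transport costs or over all tests in the present setting.

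We make three contributions.

(1) We expand the distribution of the discontinuous projection statistic to order $N^{-1/2}$ and compute its gain over the best test of the table (Theorem 1).

(2) We prove a sharp limit on what tuning the cost and the threshold can achieve (Theorem 2).

(3) We determine the second-order maximin power over all tests (Theorem 3).

For equal groups, positive rate $1/2$ and boundary density $f$, the leading terms are as follows. Here $z$ is the normal critical value, $\theta$ is the standardized disparity, $L$ is the Hölder constant, and $D_\beta$ is defined in Section 4.

| Tests | Gain in observations |
|---|---|
| Best test of the $2\times2$ table | $o(\sqrt N)$ |
| Statistic of Si et al., recalibrated | $z\sqrt N/3$ |
| Best projection test | $z\sqrt N$ |
| Best of all tests | $4D_\beta f(\theta f/L)^{1/\beta}N^{1-1/(2\beta)}$ |

The optimality results concern the one-sided hypothesis for one criterion and two groups. We do not treat several criteria at once.

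Section 2 sets up the model. Section 3 studies projection tests, and Section 4 studies arbitrary tests. Section 5 gives the estimators needed for calibration. Appendix A contains the proofs.

**Notations.** We write $G$ and $\varphi$ for the standard normal distribution function and density. We fix $\alpha\in(0,1/2)$ and put $z=G^{-1}(1-\alpha)$. Let $1_+(t)=\mathbb I\{t>0\}$, $s_1=1$ and $s_0=-1$. For $\beta\ge1$ and $\ell=\lceil\beta\rceil-1$, the Hölder seminorm is $[g]_\beta=\sup_{s\ne t}|g^{(\ell)}(s)-g^{(\ell)}(t)|/|s-t|^{\beta-\ell}$. The variable $U$ is uniform on $(-1/2,1/2)$ and independent of the data.

## 2. Problem Setup and Preliminaries

### 2.1 Margins and Group Fairness

Let $\mathcal C$ be a fixed binary classifier, and let $d(x)$ be the distance from $x$ to the region with the opposite prediction. The *margin* is $\Phi(x)=(2\mathcal C(x)-1)d(x)$. Statistical parity, equal opportunity and predictive equality each compare the probability of a positive margin in two subpopulations $a\in\{0,1\}$.

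We condition on their sample sizes $n_a$, put $N=n_0+n_1$, and assume that $\mu_a=n_a/N$ stays bounded away from zero. The data are independent margins $\Phi_{ai}$, $i\le n_a$, with densities $P=(p_0,p_1)$. Every such pair arises from the classifier $1_+$ on the real line, where the margin is the whole feature vector.

Let $q_a=\int_0^\infty p_a$ be the *rates*, let $\bar q=\mu_0q_0+\mu_1q_1$, and set
$$
\sigma^2=\frac{\bar q(1-\bar q)}{N\mu_0\mu_1},\qquad
\vartheta=\frac{q_1-q_0}{\sigma},\qquad
\kappa=\frac{(1-2\bar q)(\mu_0-\mu_1)\sigma}{\bar q(1-\bar q)}.
$$
We test $\mathcal H_0:q_1\le q_0$, which is the hypothesis of Si et al. (2021, Section 4) with zero tolerance.

The *table* is the pair $(K_0,K_1)$ of numbers of positive margins. The empirical disparity is $\hat\Delta=K_1/n_1-K_0/n_0$. Replacing $\bar q$ by $\hat q=(K_0+K_1)/N$ defines $\hat\sigma$ and $\hat\kappa$.

**Assumption 1 (Smooth margin densities).** For fixed $\beta\ge1$ and $L,v,\varepsilon_0>0$, we have $[p_a]_\beta\le L$ on $[-v,v]$, $p_a(0)\ge\varepsilon_0$, and $q_a\in[\varepsilon_0,1-\varepsilon_0]$.

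Let $\mathcal M$ be the set of such laws. A possibly randomized test is *valid* if its size over the null laws in $\mathcal M$ is at most $\alpha$.

### 2.2 The Projection Statistic

Call an observation *eligible* if $s_a\Phi_{ai}>0$. Moving it across the boundary reduces $\hat\Delta$ by $1/n_a$. Suppose that the move costs $c_a(|\Phi_{ai}|)$. By Proposition 4 of Si et al. (2021), the projection statistic is
$$
T_c=\min\Big\{\sum y_{ai}\,c_a(|\Phi_{ai}|):\ y_{ai}\in[0,1],\ \sum\frac{y_{ai}}{n_a}\ge\hat\Delta\Big\},\tag{1}
$$
where the sums run over eligible observations. This is a fractional knapsack problem. An observation has *weight* $1/n_a$ and *price* $n_ac_a(|\Phi_{ai}|)$, and it is optimal to take observations in order of price. We write $T$ for the original statistic, which has $c_a(u)=u$.

For a pair of functions $k=(k_0,k_1)$, we also define the smoothed disparity
$$
\hat\Delta_k=\sum_a\frac{s_a}{n_a}\sum_i(1_++k_a)(\Phi_{ai}).
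$$

### 2.3 The Gain of a Test

Fix $\theta>0$, $q\in(\varepsilon_0,1-\varepsilon_0)$, and $f_0,f_1>\varepsilon_0$ with $vf_a<\min(q,1-q)$. The alternatives are
$$
\mathcal A_N=\{P\in\mathcal M:\ \bar q=q,\ \vartheta=\theta,\ |p_a(0)-f_a|\le1/\log N\text{ for }a=0,1\}.
$$
Put
$$
\Pi(\vartheta)=G(\vartheta-z)+\varphi(\vartheta-z)\,\kappa\vartheta(z-2\vartheta)/6,
$$
and let $\sigma_\star$ and $\Pi_\star$ be the values of $\sigma$ and $\Pi$ on $\mathcal A_N$.

**Definition 1 (Gain).** The gain of a test $\psi$ is
$$
\mathrm{Gain}(\psi)=\frac{2N}{\theta\varphi(\theta-z)}\Big(\inf_{P\in\mathcal A_N}\mathbb E_P\psi-\Pi_\star\Big).
$$

**Proposition 1 (The benchmark).**

(a) The supremum of the gain over valid tests based on the table is $o(\sqrt N)$.

(b) If a test has level $\alpha$ under every null law whose densities are positive and continuous on $[-v,v]$, its gain is at most $o(\sqrt N)$.

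Thus $\Pi_\star$ is the best power available from the table, up to $o(N^{-1/2})$. Adding $n=o(N)$ observations in proportion, at a fixed disparity, raises $\Pi_\star$ by $(1+o(1))\theta\varphi(\theta-z)n/(2N)$. The gain is therefore the deficiency of the best test of the table, in the sense of Hodges and Lehmann (1970). Part (b) explains why Assumption 1 quantifies the continuity assumed by Si et al.

A test of size $\alpha+o(\delta_N)$ becomes valid if its rejections are cancelled at random with probability $o(\delta_N)$. This changes its gain by $o(N\delta_N)$, and we make this adjustment without comment.

## 3. Power of Tests via Optimal Transport

Throughout this section, $\beta>1$.

### 3.1 Second-Order Behavior of the Projection Distance

Let $h=N^{-r}$ with $\max\{1/3,1/(2\beta)\}<r<1/2$, and put
$$
\hat f_a=\frac{\#\{i:|\Phi_{ai}|\le h\}}{2hn_a},\qquad
\hat S=\sum_a\frac{\hat f_a}{n_a},\qquad
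R=\frac{\sqrt{2\hat ST}}{\hat\sigma}.
$$
Rejecting when $R>z$ is the test of Si et al., with a pooled variance and a bandwidth smaller than their $N^{-1/5}$. The smaller bandwidth keeps the bias of $\hat f_a$ below $N^{-1/2}$. Define
$$
S=\sum_a\frac{p_a(0)}{n_a},\qquad
\rho=\frac1{6\sigma S}\sum_a\frac{p_a(0)}{n_a^2},\qquad
\nu=\frac{\sigma}{6S^2}\sum_a\frac{s_ap_a'(0)}{n_a^2}.
$$
Then $\rho\asymp N^{-1/2}$, while $\nu$ and $\kappa$ are $O(N^{-1/2})$.

**Theorem 1 (Expansion of the projection statistic).** Uniformly over $P\in\mathcal M$ with bounded $\vartheta$, and over $x$ in compact subsets of $(0,\infty)$,
$$
P(R>x)=G(y)+\varphi(y)\Big[\rho-x^2\nu+\frac y2(x\rho-\kappa\vartheta)+\frac\kappa6(y^2-1)\Big]+o(N^{-1/2}),
$$
where $y=\vartheta-x$.

**Corollary 1.** With the estimators of Section 5, the test that rejects when
$$
R>z+\hat\rho(1-z^2/2)-z^2\hat\nu+\hat\kappa(z^2-1)/6
$$
has size $\alpha+o(N^{-1/2})$ and gain
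$$
(1+o(1))\,\frac{z}{6\sigma_\star}\cdot\frac{\sum_af_a/\mu_a^2}{\sum_af_a/\mu_a}.
$$

The expansion also gives the accuracy of the two-sided chi-squared approximation.

**Corollary 2.** Let $R_2$ be defined like $R$, using the projection onto $\{q_0=q_1\}$. If $P\in\mathcal M$ and $q_0=q_1$, then for each $x>0$,
$$
P(R_2>x)=2G(-x)+\rho(2-x^2)\varphi(x)+o(N^{-1/2}).
$$

The error has exact order $N^{-1/2}$ for $x\ne\sqrt2$, compared with order $N^{-1}$ up to logarithms for smooth moment functions (Lin et al., 2024). A deterministic rescaling contributes a multiple of $x\varphi(x)$, so no Bartlett factor removes this term for all $x$.

### 3.2 The Best Transport Cost

**Definition 2 (Projection test).** A projection test has the form $\mathbb I\{T_c>\hat\eta\}$. The costs $c_a:(0,\infty)\to[0,\infty]$ are arbitrary nonrandom measurable functions that may depend on $N$. The threshold $\hat\eta$ is any function of the table, all the distances $|\Phi_{ai}|$ with their group labels, external randomness, and the true slopes $p_0'(0),p_1'(0)$.

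For the classifier $1_+$ on the line, this covers every ground cost allowed by Si et al. It also covers their calibration with any symmetric kernel and any bandwidth. We supply the slopes so that corrections such as the one in Corollary 1 are included. The tests we construct can use estimated slopes instead.

**Theorem 2 (Limit of projection tests).** The supremum of the gain over valid projection tests is
$$
(1+o(1))\,\frac{z}{2\sigma_\star\min(\mu_0,\mu_1)}.
$$

The bound does not improve with the smoothness $\beta$. It is approached by a two-level cost that moves only members of the smaller group.

### 3.3 The Source of the Gain

We explain these results informally. Near the rejection threshold, the projection moves order $\sqrt N$ observations, all within distance $w\asymp N^{-1/2}$ of the boundary. The test then behaves as though each label were replaced by a linear ramp of width $w$, and a ramp has smaller variance than a step. Changing the cost alters the shape of the ramp. It cannot enlarge the transported mass, which must equal the observed disparity. A test outside this class can smooth over a much wider window.

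## 4. Power of Arbitrary Tests

The optimal smoothing is the best Hölder approximation to a step. Define
$$
D_\beta=\inf\Big\{\int_{\mathbb R}(\omega-1_+)^2:\ [\omega]_\beta\le1\Big\}.
$$
Let $D_{\beta,M}$ be the value of the same problem on $[-M,M]$, without boundary conditions.

**Lemma 1.** We have $0<D_\beta<\infty$ and $D_1=1/12$. Each $D_{\beta,M}$ is attained by some $\omega_M$, and $D_{\beta,M}\uparrow D_\beta$. The value $D_\beta$ is unchanged if $\omega-1_+$ is required to be odd and compactly supported.

Set
$$
h_a=\Big(\frac{\theta f_a}{2Ln_a\sigma_\star}\Big)^{1/\beta},\qquad
\Omega_N=\sum_a\frac{f_ah_a}{n_a\sigma_\star^2}\asymp N^{-1/(2\beta)}.
$$

**Theorem 3 (Second-order maximin power).** For every $\beta\ge1$, the supremum of the gain over all valid tests is $(D_\beta+o(1))N\Omega_N$.

For densities with a bounded second derivative, the margins are thus worth order $N^{3/4}$ observations, of which any projection test recovers only order $N^{1/2}$. The tests approaching the optimum replace the classifier by a soft version. This resembles the probabilistic relaxation of Taskesen, Blanchet, Kuhn and Nguyen (2021). Here the softening shrinks with $N$ and the critical value accounts for its bias, so the hypothesis tested is still the unrelaxed one.

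## 5. Computation and Estimation Procedures

The statistic (1) is computed by sorting. For the slopes, use
$$
\hat f_a'=\frac1{n_aH_0^2}\sum_i\operatorname{sgn}(\Phi_{ai})\,\mathbb I\{|\Phi_{ai}|\le H_0\},\qquad H_0=N^{-1/5}.
$$
Substituting $\hat q,\hat f_a,\hat f_a'$ gives $\hat\rho$ and $\hat\nu$. When $\beta=1$, no slope is needed and we take $r=2/5$ in $\hat f_a$.

For Theorem 3, fix a large $M$. Let $k^M=\omega_M-1_+$ on $[-M,M]$, extended by zero. Put $k_a=k^M(\cdot/h_a)$ and $\varrho=-\int k^M\omega_M$. Reject when $\hat\Delta_k+U/n_1>\hat x\hat\sigma$, where
$$
\hat x=z+\frac{\varrho L}{\hat\sigma}\sum_ah_a^{\beta+1}-\frac z2(D_{\beta,M}+2\varrho)\sum_a\frac{\hat f_ah_a}{n_a\hat\sigma^2}+\frac{\hat\kappa}6(z^2-1).\tag{2}
$$
This test is tuned to $\mathcal A_N$, but its size is controlled over all null laws in $\mathcal M$.

## Appendix A. Proofs

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-j})$ for every $j$. The notation $\tilde O$ hides powers of $\log N$. All estimates are uniform over the laws considered.

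On a fixed compact interval, Taylor's theorem and the equivalence of norms on polynomials give
$$
\max_{j\le\ell}\|g^{(j)}\|_\infty\le C(\|g\|_{L^1}+[g]_\beta).\tag{A.1}
$$
Hence the densities in $\mathcal M$ are uniformly bounded and Lipschitz on $[-v,v]$. For $\beta>1$, they satisfy $p_a(t)=p_a(0)+p_a'(0)t+O(|t|^{\min(\beta,2)})$. Bernstein's inequality then shows that $\hat q$, $\hat f_a$ and, for $\beta>1$, $\hat f_a'$ have error $o(1)$ w.o.p.

### A.1 Proofs of Sections 2 and 3

We use two lemmas, proved in Appendix A.3. Let $N^{-1/2}\le h\le N^{-\epsilon}$ for a fixed $\epsilon>0$. Call $k$ *$h$-local* if each $k_a$ is uniformly bounded, has integral zero, and vanishes outside a set $I_a\subset[-v,v]$ of measure $O(h)$. Define
$$
b_k=\frac1\sigma\sum_as_a\int k_ap_a,\qquad
V_k=-\sum_a\frac1{n_a\sigma^2}\int k_a\big(k_a+2(1_+-q_a)\big)p_a.
$$
If $p_a=p_a(0)+o(1)$ on $I_a$, then
$$
V_k=-\sum_a\frac{p_a(0)}{n_a\sigma^2}\int k_a(k_a+2\cdot1_+)+o\Big(\sum_a\int|k_a|\Big).\tag{A.2}
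$$

**Lemma A1.** Suppose that the rates lie in $[\varepsilon_0,1-\varepsilon_0]$, the densities are bounded on $[-v,v]$, and $\vartheta,x$ are bounded. Let $k$ be $h$-local with $b_k=O(h)$. Let $Z$ be determined by the indices and values of the margins $\Phi_{ai}\in I_a$, with $\mathbb E|Z|^3=O(N^{-3/2})$. Then, with $y=\vartheta-x$,
$$
P\Big(\hat\Delta_k+\sigma Z+\frac U{n_1}>x\hat\sigma\Big)
=G(y)+\varphi(y)\Big[b_k+\mathbb EZ+\frac y2(V_k-\kappa\vartheta)+\frac\kappa6(y^2-1)\Big]+O(h^{3/2}).
$$

For $b=O(h)$, choose
$$
x=z+b-zV_k/2+\kappa(z^2-1)/6.\tag{A.3}
$$
Expanding at $x=z$ turns the probability in Lemma A1 into
$$
\Pi(\vartheta)+\varphi(\vartheta-z)\big[b_k+\mathbb EZ-b+\vartheta V_k/2\big]+O(h^{3/2}).\tag{A.4}
$$
Let $h^{3/2}=o(\delta)$. We use two consequences repeatedly.

*Plug-in rule.* The event is monotone in $x$, and its expansion is Lipschitz in $x$. A random change of $x$ that is $o(\delta)$ w.o.p. therefore changes the probability by $o(\delta)$.

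*Size rule.* If $b_k+\mathbb EZ\le b+o(\delta)$ on $\mathcal M$, the size is at most $\alpha+o(\delta)$. Indeed, for $\vartheta\in[-K,0]$ we have $G(\vartheta-z)\le\alpha-c_K|\vartheta|$ with $c_K>0$, which absorbs the terms of order $h|\vartheta|$ in (A.4). For $\vartheta<-K$, rejection implies $\hat\Delta>0$ outside an event of probability $o(1)$. Chebyshev's inequality gives $P(\hat\Delta>0)\le C/K^2<\alpha/2$ for a large fixed $K$.

Put $t_a=s_a\theta/(n_a\sigma_\star)$. The rates on $\mathcal A_N$ are $q_a=q+t_aq(1-q)$.

**Lemma A2.** Let $Q$ have these rates, and let $P$ have both rates equal to $q$. Suppose that their densities equal $f_a+O(N^{-1/2})$ on $[-v,v]$, and that
$$
\log(dQ_a/dP_a)=t_a(1_+-q+k_a+e_a),
$$
where $k$ is $h$-local and $\|e_a\|_\infty=O(h)$. There is a bounded sequence $\lambda_N>0$ such that every test satisfies
$$
\mathbb E_Q\psi-\lambda_N(\mathbb E_P\psi-\alpha)\le\Pi_\star+\frac\theta2\varphi(\theta-z)\sum_a\frac{f_a}{n_a\sigma_\star^2}\int k_a^2+o(h).
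$$
Moreover, the sample likelihood ratio $\Lambda=dQ/dP$ satisfies $\log(\Lambda/\lambda_N)=\theta(\hat\Delta/\sigma_\star-z)+o(1)$ w.o.p.

The laws compared below have single-observation likelihood ratios $1+O(N^{-1/2})$. Their sample likelihood ratios thus have bounded second moments, so an event that holds w.o.p. under one of them does so under all.

**Proof of Proposition 1.** Choose $Q=(p_0,p_1)\in\mathcal A_N$ with $p_a=f_a$ on $[-v,v]$. Put
$$
\tau_a=\frac{q_a-q}{q_a(1-q_a)}=t_a(1+O(N^{-1/2})).
$$
If $g$ is bounded, odd and supported in $[-v,v]$, with $\int_0^vg=0$, then
$$
p_a[g]=p_a\cdot\big(1-\tau_a(1_+-q_a+g)\big)
$$
is a density with rate $q$ for large $N$.

Fix an odd function $k^*$ that is smooth away from zero and supported in $[-1,1]$. Require that $|k^*|\le1/2$, that $k^*=-1/2$ just to the right of zero, and that $\int_0^1k^*=0$. Then $1_++k^*$ is smooth and constant near zero. Let $P^H$ have densities $p_a[k^*(\cdot/H)]$, and let $P^0$ have densities $p_a[0]$. For $H=N^{-1/(4\beta)}$, the seminorms of $P^H$ are $O(N^{-1/4})$, so $P^H\in\mathcal M$.

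The table has the same law under $P^0$ and $P^H$. Also, for fixed $N$, $P^H\to P^0$ in total variation as $H\downarrow0$. The tests in (a) and in (b) therefore have level $\alpha$ at $P^0$. Lemma A2 with $k=0$ and $h=N^{-1/2}$ gives both upper bounds. Taking $k=0$, $Z=0$ and $b=0$ in (A.3), with $\hat\kappa$ for $\kappa$, gives a test of the table with size $\alpha+o(N^{-1/2})$ and power $\Pi_\star+o(N^{-1/2})$. ∎

**Proof of Theorem 1.** Put $\gamma=x\sigma/S\asymp\sqrt N$, $w_a=\gamma/n_a$ and $\eta=S\gamma^2/2$. The event $R>x$ is $T>\hat\eta$, where $\hat\eta=x^2\hat\sigma^2/(2\hat S)$.

**Step 1: Inverting the projection.** Let $m(\lambda)$ be the total weight of eligible observations with price at most $\lambda$. The cost of removing disparity $u$ is $\mathcal T(u)=\int_0^um^{-1}$, where $m^{-1}$ is the generalized inverse. This function is continuous and strictly increasing, and $T=\mathcal T(\hat\Delta^+)$. Put
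$$
B=\mathcal T(m(\gamma))=\sum_{a,i}|\Phi_{ai}|\,\mathbb I\{0<s_a\Phi_{ai}\le w_a\},\qquad\xi=B-\eta.
$$
The summands are $O(N^{-1/2})$, and
$$
\mathbb E\xi=O(N^{-1/2}),\qquad
\mathbb E\xi^2=(1+o(1))\frac{\gamma^3}3\sum_a\frac{p_a(0)}{n_a^2}\asymp N^{-1/2}.\tag{A.5}
$$
By Bernstein's inequality, the following hold w.o.p. for some $\epsilon'>0$:
$$
\xi=O(N^{-1/4}\log N),\qquad \hat S/S-1=O(N^{-1/4-\epsilon'}),\qquad \hat\sigma/\sigma-1=\tilde O(N^{-1/2}).\tag{A.6}
$$
The price range $|\lambda/\gamma-1|\le N^{-1/4}\log^3N$ contains $\tilde O(N^{1/4})$ observations in expectation. Bernstein's inequality on a polynomial-size grid and monotonicity give, w.o.p. throughout this range,
$$
m(\lambda)-m(\gamma)=S(\lambda-\gamma)+\tilde O(N^{-7/8}).
$$
Inverting and integrating yields, for $|u|\le N^{-3/4}\log^2N$,
$$
\mathcal T(m(\gamma)+u)=B+\gamma u+\frac{u^2}{2S}+\tilde O(N^{-5/8}).
$$
By (A.6), the solution of $\mathcal T(m(\gamma)+u)=\hat\eta$ lies in this range. Thus
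$$
\mathcal T^{-1}(\hat\eta)=m(\gamma)+\frac{\hat\eta-B}\gamma-\frac{(\hat\eta-B)^2}{2S\gamma^3}+o(1/N).
$$
The bounds (A.6) also give $(\hat\eta-B)^2=\xi^2+o(N^{-1/2})$ and $\hat\eta/\gamma=x\hat\sigma-\gamma\hat S/2+o(1/N)$. Consequently, w.o.p., $R>x$ is equivalent to
$$
\hat\Delta_k+\sigma Z_0>x\hat\sigma+o(1/N),\tag{A.7}
$$
where
$$
Z_0=\frac{\xi^2}{2S\gamma^3\sigma},\qquad
k_a(t)=s_a\Big[\frac{w_a}{4h}\mathbb I\{|t|\le h\}-\Big(1-\frac{|t|}{w_a}\Big)\mathbb I\{0<s_at\le w_a\}\Big].
$$

**Step 2: Moments.** We have $\int k_a=0$, $\int|k_a|=O(w_a)$, $\int k_a^2=w_a/3+o(w_a)$ and $\int k_a1_+=-w_a/4$. Equation (A.2) and Taylor expansion of $p_a$ give
$$
V_k=\sum_a\frac{p_a(0)w_a}{6n_a\sigma^2}+o(N^{-1/2})=x\rho+o(N^{-1/2}),
$$
$$
b_k=-\sum_a\frac{s_ap_a'(0)w_a^2}{6\sigma}+O(h^{\min(\beta,2)})=-x^2\nu+o(N^{-1/2}).
$$
By (A.5), $\mathbb EZ_0=\rho+o(N^{-1/2})$. Rosenthal's inequality gives $\mathbb E|Z_0|^3=O(N^{-3/2})$.

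**Step 3: The data supply the uniform variable.** Take the first observation in group 1 with margin in $(0,w_1]$, which exists w.o.p. Write its margin as $w_1(Y+1/2)$, and set $Y=0$ if there is none. Given its index and the other observations, $Y$ has a fixed density $1+O(N^{-1/2})$ on $(-1/2,1/2)$. The quantile transform of $U$ produces an independent copy $Y'=U+O(N^{-1/2})$.

Replacing $Y$ by $Y'$ preserves the law of the sample and the value of $\hat\sigma$. It adds $(Y'-Y)/n_1$ to $\hat\Delta_k$, and it changes $Z_0$ by $\tilde O(N^{-3/4})$ w.o.p. For the modified sample, (A.7) therefore reads
$$
\hat\Delta_k+\sigma Z+U/n_1>x\hat\sigma+o(1/N),\qquad Z=Z_0-\frac{Y}{n_1\sigma}.
$$
Since $\mathbb EY=O(N^{-1/2})$, we have $\mathbb EZ=\rho+o(N^{-1/2})$. Apply Lemma A1 with $I_a=[-h,h]$ and the plug-in rule, noting that $h^{3/2}=o(N^{-1/2})$. ∎

**Proof of Corollaries 1 and 2.** Up to $o(N^{-1/2})$ w.o.p., the critical value in Corollary 1 is (A.3) with $b=\rho-z^2\nu$ and $V_k=z\rho$. By Theorem 1 and the plug-in rule, the rejection probability is
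$$
\Pi(\vartheta)+\varphi(\vartheta-z)\,\vartheta z\rho/2+o(N^{-1/2}).
$$
The size rule applies. The gain is $(1+o(1))Nz\rho$ evaluated at $\bar q=q$ and $p_a(0)=f_a$, which is the stated expression.

For Corollary 2, add the probabilities of the two disjoint one-sided events. Exchanging the groups preserves $\rho$ and reverses the signs of $\nu$ and $\kappa$. ∎

**Proof of Theorem 2.** Fix $z''>z'>z$, and let $\psi$ be a valid projection test. Take $Q$ and $P^H$, with $H=N^{-1/(4\beta)}$, from the proof of Proposition 1. Both have zero slopes, so $\psi$ uses the same threshold function under both.

**Step 1: The projection sees few signs.** Since $Q$ has no atoms, there are sets $W_a\subset(0,\infty)$ and a price $\gamma\in[0,\infty]$ such that
$$
\sum_aQ_a(s_a\Phi\in W_a)=z''\sigma_\star,\qquad
n_ac_a\le\gamma\text{ on }W_a,\qquad n_ac_a\ge\gamma\text{ off }W_a.
$$
To obtain them, take a quantile of the prices and split ties. W.o.p., the eligible observations with distances in these sets have total weight at least $z'\sigma_\star$. If also $\hat\Delta\le z'\sigma_\star$, then $T_c$ equals the value $T_c^W$ of (1) restricted to those observations.

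Let $\mathcal G$ be generated by the table, all distances, the signs of the observations with distance in $W_a$, and the external randomness. Define $\psi'$ to reject if $\hat\Delta>z'\sigma_\star$ or $T_c^W>\hat\eta$. This test is $\mathcal G$-measurable. W.o.p., $\psi'-\psi$ is nonnegative and vanishes unless $\hat\Delta>z'\sigma_\star$.

**Step 2: A rough null that $\mathcal G$ cannot distinguish from $P^H$.** Put
$$
k_a(t)=k^*(t/H)\,\mathbb I\{|t|\in W_a\},\qquad
g_a(t)=k_a(t)+\zeta_a\operatorname{sgn}(t)\,\mathbb I\{|t|\in(0,v]\setminus W_a\}.
$$
Choose $\zeta_a$ so that $\int_0^vg_a=0$. Since $\sum_af_a|W_a\cap(0,v]|\le z''\sigma_\star$, we have $\zeta_a=O(N^{-1/2})$, and $k$ is $N^{-1/2}$-local. Let $P^\sharp$ have densities $p_a[g_a]$. We claim that
$$
\|P^H-P^\sharp\|_{\mathrm{TV},\,\mathcal G}=O(\sqrt{H/N}).\tag{A.8}
$$

The difference $\delta_a=p_a[k^*(\cdot/H)]-p_a[g_a]$ is odd, and it vanishes when $|t|\in W_a$ or $|t|>v$. It satisfies
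$$
\int_0^v\delta_a=0,\qquad\|\delta_a\|_\infty=O(N^{-1/2}),\qquad\|\delta_a\|_1=O(HN^{-1/2}).
$$
The distances and the revealed signs thus have the same joint law under both nulls. Condition on them. In each group the other signs are independent, and $\mathcal G$ records only the number $K$ of positive ones. Their success probabilities under the two nulls differ by
$$
\epsilon_i=\frac{\delta_a(d_i)}{p_a[g_a](d_i)+p_a[g_a](-d_i)},\qquad d_i=|\Phi_{ai}|,
$$
with $\epsilon_i=0$ wherever $\delta_a(d_i)=0$. Unconditionally, these variables are independent, with $\mathbb E\epsilon_i=0$, $\mathbb E\epsilon_i^2=O(H/N)$ and $\mathbb E|\epsilon_i|=O(H/\sqrt N)$.

Interpolate linearly between the two vectors of success probabilities. W.o.p., a fixed positive fraction of them stay in $[1/3,2/3]$. A Bernoulli sum with variance of order $N$ has a unimodal mass function with maximum $O(N^{-1/2})$. Its first difference therefore has $\ell^1$ norm $O(N^{-1/2})$. Splitting the sum into two parts, each with variance of order $N$, bounds the $\ell^1$ norm of the second difference by $O(1/N)$.

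For any $F:\mathbb Z\to[0,1]$, the derivative of $\mathbb EF(K)$ along the interpolation is $\sum_i\epsilon_i\,\mathbb E\nabla F(K^{(i)})$. Here $\nabla$ is the forward difference and $K^{(i)}$ omits observation $i$. The preceding bounds give $\mathbb E\nabla F(K)=O(N^{-1/2})$ and $\mathbb E\nabla F(K^{(i)})=\mathbb E\nabla F(K)+O(1/N)$. The conditional total variation distance is thus at most
$$
CN^{-1/2}\Big|\sum_i\epsilon_i\Big|+CN^{-1}\sum_i|\epsilon_i|.
$$
Taking expectations and summing over the groups proves (A.8).

**Step 3: The upper bound.** The variable $\log(dP^H/dP^\sharp)$ is a sum of independent $O(N^{-1/2})$ terms, with mean and variance $O(H)$. It is therefore $o(1)$ w.o.p. Apply Lemma A2 to $(Q,P^\sharp)$ with $h=N^{-1/2}$, placing the $\zeta_a$ term in $e_a$. Its last assertion shows that, w.o.p., $dQ/dP^H>\lambda_N$ whenever $\hat\Delta>z'\sigma_\star$.

Validity at $P^H$, Step 1, (A.8) and Lemma A2 now give, with errors $o(N^{-1/2})$,
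$$
\begin{aligned}
\mathbb E_Q\psi&\le\mathbb E_Q\psi-\lambda_N(\mathbb E_{P^H}\psi-\alpha)
\le\mathbb E_Q\psi'-\lambda_N(\mathbb E_{P^H}\psi'-\alpha)\\
&=\mathbb E_Q\psi'-\lambda_N(\mathbb E_{P^\sharp}\psi'-\alpha)
\le\Pi_\star+\frac\theta2\varphi(\theta-z)\sum_a\frac{f_a}{n_a\sigma_\star^2}\int k_a^2.
\end{aligned}
$$
Since $\int k_a^2\le|W_a\cap(0,v]|/2$, the last sum is at most $z''/(2\sigma_\star\min_an_a)$. Let $z''\downarrow z$.

**Step 4: Attainment.** Let $a$ be the smaller group. Fix $z_0\in(0,z)$ and put $w=z_0\sigma_\star/f_a$. Take $k_a(t)=-\frac12\operatorname{sgn}(t)\mathbb I\{|t|\le w\}$ and $k_{1-a}=0$. Up to $o(N^{-1/2})$,
$$
b_k=-\frac{s_ap_a'(0)w^2}{2\sigma},\qquad V_k=\frac{p_a(0)w}{2n_a\sigma^2}.
$$
Let $\hat x$ be (A.3) with $b=b_k$, computed from these expressions with $\hat q$ and $\hat f_a$. By (A.4), the test $\mathbb I\{\hat\Delta_k+U/n_1>\hat x\hat\sigma\}$ has size $\alpha+o(N^{-1/2})$ and gain $(1+o(1))z_0/(2\sigma_\star\mu_a)$.

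Let $N_w$ count the observations of group $a$ with distance at most $w$, and let $N_e$ count the eligible ones among them. The test rejects exactly when
$$
n_a\hat\Delta-N_e>\eta_0:=n_a(\hat x\hat\sigma-U/n_1)-N_w/2.
$$
For the costs $c_a(u)=1+\mathbb I\{u>w\}$ and $c_{1-a}=2$, we have
$$
T_c=n_a\hat\Delta^++(n_a\hat\Delta-N_e)^+.
$$
The projection test with threshold $n_a\hat\Delta^++\eta_0^+$ rejects only if the preceding test does, and the two agree when $\eta_0\ge0$. The latter holds w.o.p. on $\mathcal A_N$, because $N_w/2=(1+o(1))n_az_0\sigma_\star$. Let $z_0\uparrow z$. ∎

### A.2 Proofs of Section 4

**Proof of Lemma 1.** A sufficiently dilated smooth step shows that $D_\beta<\infty$. By (A.1) and the Arzelà–Ascoli theorem, each $D_{\beta,M}$ is attained. These values increase with $M$ and are at most $D_\beta$. For the same reasons, a subsequence of the minimizers converges locally uniformly to some $\omega$ with $[\omega]_\beta\le1$. Fatou's lemma gives
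$$
D_\beta\le\int(\omega-1_+)^2\le\lim_MD_{\beta,M}.
$$
Thus $\omega$ attains $D_\beta$, which is positive because $\omega$ is continuous.

For $\beta=1$, truncation lets us assume that $u=\omega(0)\in[0,1]$. The objective is then at least $(u^3+(1-u)^3)/3\ge1/12$. The ramp $\min\{1,(t+1/2)^+\}$ gives equality and has the required symmetry and support.

For $\beta>1$, convexity allows us to replace $\omega(t)$ by $(\omega(t)+1-\omega(-t))/2$. Then $k=\omega-1_+$ is odd. By (A.1) on unit intervals, its derivatives up to order $\ell$ are bounded on each open half-line. Let $\chi_M=\chi(\cdot/M)$, where $\chi$ is smooth, even, compactly supported, $[0,1]$-valued, and equal to one near zero. The $\ell$-th derivative of $1_++\chi_Mk$ is
$$
\chi_M\omega^{(\ell)}+\sum_{j=1}^\ell\binom\ell j\chi_M^{(j)}k^{(\ell-j)}.
$$
The first term has $(\beta-\ell)$-Hölder constant at most $1+O(M^{-(\beta-\ell)})$. The others are $O(1/M)$ in $C^1$. A dilation by a factor $1+o(1)$ restores the constraint, with objective at most $D_\beta+o(1)$. ∎

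**Proof of Theorem 3.** We pair least favorable laws with a linear statistic, following the principle used in Gaussian models by Donoho (1994) and Armstrong and Kolesár (2018). Take $h=N^{-1/(2\beta)}$.

**Step 1: The upper bound.** Fix $\epsilon>0$. By Lemma 1, choose $\omega$ with $[\omega]_\beta\le1$ such that $k^\circ=\omega-1_+$ is odd, compactly supported, and satisfies $\int(k^\circ)^2\le D_\beta+\epsilon$. Put $k_a=k^\circ(\cdot/((1+\epsilon)h_a))$.

Let $q_a$ be the rates on $\mathcal A_N$. Let $\bar p_a$ be a density equal to $f_a$ on $[-v,v]$ with rate $r_a=(q+q_a)/2$. Define
$$
p_a^\pm=\bar p_a\Big(1\pm\frac{\tau_a}2(1_+-r_a+k_a)\Big),\qquad
\tau_a=\frac{q_a-q}{r_a(1-r_a)+f_a\int_0^\infty k_a}=t_a(1+O(h)).
$$
These are densities with rates $q_a$ and $q$, respectively. On $[-v,v]$,
$$
[p_a^\pm]_\beta\le\frac{f_a|\tau_a|}{2(1+\epsilon)^\beta h_a^\beta}=\frac{L+o(1)}{(1+\epsilon)^\beta}.
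$$
Hence, for large $N$, $p^+\in\mathcal A_N$ and $p^-$ is a null law in $\mathcal M$. The pair satisfies Lemma A2, so every valid test has gain at most $\big((1+\epsilon)(D_\beta+\epsilon)+o(1)\big)N\Omega_N$. Let $\epsilon\downarrow0$.

**Step 2: Attainment.** Consider the test (2). Since $\omega_M$ is the $L^2$ projection of $1_+$ onto a convex set, $\int k^M(g-\omega_M)\ge0$ whenever $[g]_\beta\le1$. By symmetry and scaling,
$$
\Big|\int k^Mg\Big|\le\varrho\,[g]_\beta.
$$
In particular $\int k^M=0$, and throughout $\mathcal M$,
$$
|b_k|\le b:=\frac{\varrho L}\sigma\sum_ah_a^{\beta+1}.
$$
Substituting $1_+=\omega_M-k^M$ gives $-\int k^M(k^M+2\cdot1_+)=D_{\beta,M}+2\varrho$. By (A.2), the critical value (2) equals (A.3) up to $o(h)$ w.o.p. The size is therefore at most $\alpha+o(h)$.

On $\mathcal A_N$, we have $b=\theta\varrho\Omega_N/2$ and $V_k=(D_{\beta,M}+2\varrho)\Omega_N+o(h)$. The bracket in (A.4) is at least
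$$
-2b+\theta V_k/2=\theta D_{\beta,M}\Omega_N/2+o(h).
$$
The gain is thus at least $(D_{\beta,M}+o(1))N\Omega_N$. Let $M\to\infty$. ∎

### A.3 Proofs of Technical Results

**Proof of Lemma A1.**

**Step 1: Linearization.** W.o.p., $\hat\sigma/\sigma=1+c(\hat q-\bar q)+\tilde O(1/N)$, where $c=(1-2\bar q)/(2\bar q(1-\bar q))$. Put
$$
r_a=\frac1{n_a\sigma}-\frac{s_axc}N,\qquad
\Gamma=\sum_as_ar_a(K_a-n_aq_a),\qquad
J=\frac{\hat\Delta_k-\hat\Delta}\sigma+Z.
$$
The event becomes $\Gamma+r_1U+J+y>\tilde O(1/N)$. By monotonicity, it suffices to treat a deterministic right side of this order, whose effect is absorbed in the error below. Since $q_a=\bar q+s_a\mu_{1-a}\vartheta\sigma$, direct calculation gives
$$
\mathbb E\Gamma^2=1+\kappa\vartheta+O(1/N),\qquad\mathbb E\Gamma^3=\kappa+O(1/N).
$$

**Step 2: Conditioning.** Let $\mathcal N$ record the indices and values of the margins in $I_0,I_1$. Then $J$ is $\mathcal N$-measurable. Given $\mathcal N$, the remaining positive counts are independent binomials. Their parameters are $n_a(1+O(h))$ w.o.p. and $q_a+O(h)$. Thus, w.o.p., $\Gamma$ has conditional variance $\mathsf v=1+O(h)$ and conditional third cumulant $\kappa'=\kappa+O(h/\sqrt N)$.

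We use the following classical result (Uspensky, 1937, Chapter VII). Let $K$ be binomial$(n,\pi)$ with $\pi$ in a compact subset of $(0,1)$. Uniformly over half-integers $j$,
$$
P(K\le j)=G(u)-\frac{1-2\pi}{6\sqrt{n\pi(1-\pi)}}(u^2-1)\varphi(u)+O(1/n),\qquad u=\frac{j-n\pi}{\sqrt{n\pi(1-\pi)}}.
$$
The distribution function of $K+U$ interpolates linearly between half-integers, so it obeys this expansion everywhere.

Apply this to group 1. Adding an independent uniform variable to the count in group 0 changes the resulting probability by $O(1/N)$. Indeed, the added term is centered with variance $O(1/N)$, and the standardized expansion for group 1 has a bounded second derivative. Convolving the two expansions shows that the conditional probability is
$$
G(u)+\frac{\kappa'}{6\mathsf v^{3/2}}(u^2-1)\varphi(u)+\tilde O(1/N),\qquad
u=\frac{y+B}{\sqrt{\mathsf v}},\quad B=\mathbb E[\Gamma\mid\mathcal N]+J.
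$$
By Taylor's theorem, this equals
$$
G(y)+\varphi(y)\Big[B-\frac y2(B^2+\mathsf v-1)+\frac\kappa6(y^2-1)\Big]+O(|B|^3+h|B|+h^{3/2}).\tag{A.9}
$$

**Step 3: Averaging.** Both $\mathbb E[\Gamma\mid\mathcal N]$ and $J-Z-b_k$ are centered sums of independent $O(N^{-1/2})$ terms with total variance $O(h)$. Their fourth moments are $O(h^2)$, so $\mathbb E|B|^3=O(h^{3/2})$. Also $\mathbb EB=b_k+\mathbb EZ$, and
$$
\mathbb E(B^2+\mathsf v)=\mathbb E(\Gamma+J)^2=1+\kappa\vartheta-V_k+O(h^{3/2}).
$$
For the last equality, independence gives $2\mathbb E[\Gamma(J-Z)]+\mathbb E(J-Z)^2=-V_k+O(h^2)$. The terms containing $Z$ are $O(\sqrt{h/N})$, by conditioning on $\mathcal N$ and the Cauchy–Schwarz inequality. Taking expectations in (A.9) proves the lemma, since the exceptional events contribute negligibly by Hölder's inequality. ∎

**Proof of Lemma A2.** We compare a test with the Neyman–Pearson test as in Bickel, Chibisov and van Zwet (1981). Since $\sum_an_at_a=0$,
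$$
\log\Lambda=\theta\hat\Delta_k/\sigma_\star+\sum_{a,i}t_ae_a(\Phi_{ai}).
$$
By Hoeffding's inequality, the last sum is $m_N+O(h\log N)$ w.o.p., where $m_N$ is its mean under $P$. We have $m_N=O(1)$, because $\mathbb E_P\log\Lambda=O(1)$ and $b_k=O(h)$ under both laws.

Let $x$ be (A.3) computed under $P$ with $b=b_k(P)$. Define
$$
\psi^*=\mathbb I\{\hat\Delta_k+U/n_1>x\hat\sigma\},\qquad\lambda_N=e^{\theta x+m_N}.
$$
The last assertion of the lemma follows because $(\hat\Delta_k-\hat\Delta)/\sigma_\star=o(1)$ w.o.p.

W.o.p., $\psi^*$ and $\mathbb I\{\Lambda>\lambda_N\}$ disagree only when $|\hat\Delta_k/\sigma_\star-x|\le Ch\log N$. In that case $|\Lambda-\lambda_N|=O(h\log N)$. By the Berry–Esseen theorem, this event has probability $O(h\log N)$. Every test therefore satisfies
$$
\mathbb E_P[(\Lambda-\lambda_N)(\psi-\psi^*)]\le O(h^2\log^2N)=o(h).\tag{A.10}
$$
By (A.2), the values of $V_k$ under $P$ and $Q$ differ by $o(h)$. Hence (A.4) gives $\mathbb E_P\psi^*=\alpha+o(h)$ and
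$$
\mathbb E_Q\psi^*=\Pi_\star+\varphi(\theta-z)\big[b_k(Q)-b_k(P)+\theta V_k/2\big]+o(h).
$$
Expanding the likelihood ratio gives
$$
b_k(Q)-b_k(P)=\theta\sum_a\frac{f_a}{n_a\sigma_\star^2}\int k_a(1_++k_a)+o(h).
$$
By (A.2), the bracket equals $\frac\theta2\sum_a\frac{f_a}{n_a\sigma_\star^2}\int k_a^2+o(h)$. Substitution in (A.10) proves the bound. ∎
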